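\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cut}{cut}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}

\title{The Monge problem for Sobolev metrics on compact manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{small}
\noindent Abstract:\\
We consider the distance of a continuous Riemannian or Finsler metric of class $W^{2,p}$ on a compact manifold of dimension $n$. When $p>(n-1)/2$, we show that the Monge problem for this distance has a solution for every absolutely continuous source, although geodesics may branch. The exponent is sharp: when $n\geq4$ and $p\leq(n-1)/2$, a generic Riemannian metric of this class admits no optimal map between any two distinct positive densities.\\

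\noindent R\'esum\'e:\\
Pour une m\'etrique continue de classe $W^{2,p}$ sur une vari\'et\'e compacte de dimension $n$, le probl\`eme de Monge \`a source absolument continue admet une solution d\`es que $p>(n-1)/2$. Si $n\geq4$ et $p\leq(n-1)/2$, une m\'etrique riemannienne g\'en\'erique n'admet aucune application optimale entre deux densit\'es strictement positives distinctes.
\end{small}

\bigskip

Let $c$ be a distance, possibly non-symmetric, on a manifold $M$, and let $\mu_0$ and $\mu_1$ be probability measures. Monge's problem asks for a Borel map $F$ with $F_\sharp\mu_0=\mu_1$ that makes
$$
\int_M c(x,F(x))\,d\mu_0
$$
as small as possible. Such a map is called optimal. The relaxed problem of Kantorovich, in which mass may be split, always has a solution. The question is whether splitting can be avoided when $\mu_0$ is absolutely continuous.

For the Euclidean distance, Sudakov \cite{Su} proposed to decompose the space into transport rays and to work on each ray. The delicate point is a Fubini property: a set covered by rays should be negligible if it meets each ray in a set of zero length. Existence was proved by Evans and Gangbo \cite{EG} under additional hypotheses, and then along Sudakov's lines in \cite{CFM,TW,Am}. Feldman and McCann \cite{FM} treated Riemannian manifolds. Bernard and Buffoni \cite{BB}, whose paper is our starting point, treated $C^2$ Finsler metrics by viewing the rays as calibrated curves of a Lagrangian; see \cite{Fi} for non-compact manifolds. In these works the Fubini property comes from a Lipschitz estimate on the direction of the rays, which requires bounded second derivatives of the metric.

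Later results go in two directions. Arbitrary norms on $\R^n$ were handled by Champion and De Pascale \cite{CD}, after the crystalline case \cite{AKP}; see also \cite{BD}, and \cite{Ko} for projective metrics. In metric spaces, Bianchini and Cavalletti \cite{BC} obtained optimal maps assuming that geodesics do not branch and that the motion along rays is non-degenerate. Non-degeneracy follows from synthetic lower bounds on the Ricci curvature, see \cite{BC,Ca2}. The branching caused by a smooth convex obstacle is studied in \cite{Ca1}. For the squared distance, McCann's theorem has been extended to $C^{1,1}$ metrics in \cite{KOV}.

We ask here how much regularity of the metric Monge's problem really needs. Once the second derivatives are only in $L^p$, both hypotheses of the metric theory are in doubt, however large $p$ may be. Consider, in the manner of Hartman \cite{Ha}, the plane metric $(1+|y|^\lambda)(dx^2+dy^2)$ with $1<\lambda<2$. It is locally of class $W^{2,p}$ for $p<1/(2-\lambda)$. The function $x-|y|^{1+\lambda/2}/(1+\lambda/2)$ solves its eikonal equation, and all its gradient lines merge with the axis $y=0$ in finite time. So minimizing geodesics branch, and the motion along rays crushes open sets onto a curve. We know of no earlier existence result that covers a class $W^{2,p}$ with $p$ finite.

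One could expect the critical exponent to be $n/2$, which is the threshold for the Sobolev embedding and for comparison geometry under integral curvature bounds \cite{PW}. We prove that it is $(n-1)/2$. The main new ingredient is a covering argument for tubes around calibrated curves. It yields the Fubini property without any prior control on how these curves concentrate.

\section{Introduction}

We state the existence theorem, then two results showing that it is sharp, and finally a version for Ma\~n\'e potentials.

\subsection{Optimal transport maps for Sobolev metrics}

Throughout, $M$ is a smooth closed connected manifold of dimension $n\geq2$, $\vol$ is a probability measure with smooth positive density, and $1\leq p<\infty$. A Minkowski norm on $\R^n$ is a positively $1$-homogeneous function which, away from the origin, is positive, is $C^2$, and has a square with positive definite Hessian. It need not be symmetric.

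\begin{defn}\label{class}
A Finsler metric on $M$ is \emph{of class $W^{2,p}$} if every point has a chart in which
$$
\|v\|_x=\Phi(a(x),v).
$$
Here $a$ is a continuous map of class $W^{2,p}$ into an open subset $O$ of a Euclidean space, $\Phi$ is $C^2$ on $O\times(\R^n\setminus\{0\})$, and $\Phi(a,\cdot)$ is a Minkowski norm for each $a\in O$.
\end{defn}

Continuity is part of the definition; it is automatic when $p>n/2$. Taking $a=(g_{ij})$, we get all continuous Riemannian metrics with coefficients in $W^{2,p}$. Taking $a(x)=x$, we get the $C^2$ Finsler metrics of \cite{BB}. The distance $c(x,y)$ is the least length $\int\|\dot\gamma\|_\gamma\,dt$ of a Lipschitz curve from $x$ to $y$. It is attained, by lower semi-continuity of the length.

\begin{thm}\label{main}
Let $c$ be the distance of a Finsler metric of class $W^{2,p}$, with
$$
p>\frac{n-1}{2}.
$$
For all probability measures $\mu_0$ and $\mu_1$ on $M$ with $\mu_0$ absolutely continuous, there is an optimal map from $\mu_0$ to $\mu_1$ for the cost $c$.
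\end{thm}

The proof also shows that cut loci are negligible for these metrics, see Corollary \ref{cutlocus}.

\subsection{Sharpness of the exponent}

At the critical exponent and below it, existence fails for most metrics and for all positive densities at once. The Riemannian metrics of class $W^{2,p}$ form an open set in the Banach space of symmetric tensors with the norm $\|\cdot\|_{C^0}+\|\cdot\|_{W^{2,p}}$.

\begin{thm}\label{generic}
Let $n\geq4$ and $p\leq(n-1)/2$. There is a dense $G_\delta$ set of Riemannian metrics of class $W^{2,p}$ with the following properties.
\begin{itemize}
\item Almost every point of $M$ is interior to no minimizing geodesic.
\item If $\mu_0\neq\mu_1$ are probability measures with almost everywhere positive densities, there is no optimal map from $\mu_0$ to $\mu_1$.
\end{itemize}
\end{thm}

Theorems \ref{main} and \ref{generic} decide every pair $(n,p)$ except $(3,1)$, which we leave open. The next result shows that no H\"older condition on the first derivatives can replace the Sobolev hypothesis, or lower its exponent.

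\begin{thm}\label{holder}
Let $n\geq2$ and $o\in M$. There is a Riemannian metric which is $C^{1,\alpha}$ for all $\alpha<1$, and also of class $W^{2,(n-1)/2}$ if $n\geq4$, for which there is no optimal map from $\vol$ to $(\vol+\delta_o)/2$.
\end{thm}

\subsection{Optimal transport maps for Ma\~n\'e potentials}

Consider a Lagrangian $L_0(x,v)=\frac12g_x(v,v)+\omega_x(v)+V(x)$, where the Riemannian metric $g$, the one-form $\omega$ and the function $V$ are continuous and of class $W^{2,p}$. The Ma\~n\'e potential $c_k(x,y)$ is the infimum of the action of $L_0+k$ over curves from $x$ to $y$ of arbitrary duration. Let $k_0$ be the infimum of the values of $k$ for which it is finite.

\begin{cor}
If $p>(n-1)/2$ and $k>k_0$, the conclusion of Theorem \ref{main} holds for the cost $c_k$.
\end{cor}

\begin{proof}
We reduce to a Finsler distance, as is done in \cite{BB} for $C^2$ Lagrangians. For $k_0<k'<k$, the function $w=c_{k'}(x_0,\cdot)$ is Lipschitz and satisfies $dw_x\leq L_0(x,\cdot)+k'$ almost everywhere. This condition is convex in $dw_x$ and continuous in $x$, so smoothing gives a smooth function $f$ with $L_0+k-df>0$. Minimizing over parametrizations shows that $c_k(x,y)-f(y)+f(x)$ is the distance of the Randers metric
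$$
\sqrt{2(V(x)+k)\,g_x(v,v)}+(\omega-df)_x(v),
$$
which is of class $W^{2,p}$. The terms in $f$ contribute the same amount for all transport maps.
\end{proof}

\subsection{Conventions and plan of the proof}

In sections \ref{plans} to \ref{selected} we assume the hypotheses of Theorem \ref{main}. Since rays may merge and split, the problem cannot be reduced to dimension one. We select instead, in section \ref{plans}, an optimal plan by a sequence of secondary variational problems. Section \ref{curves} contains a form of Mather's crossing lemma that uses the regularity of the metric only on average and only above a given scale. In section \ref{fubini} we deduce that almost every calibrated curve keeps its neighbours at a distance for a short time. Section \ref{selected} shows that this short time suffices. Theorems \ref{generic} and \ref{holder} are proved in section \ref{counter}.

\section{Transport plans}\label{plans}

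A transport plan is a measure $\pi$ on $M\times M$ with marginals $\mu_0$ and $\mu_1$. The plans minimizing $\int c\,d\pi$ form a non-empty weakly compact set $\mO_0$. When $\mu_0$ has no atom, a transport map is optimal if and only if the plan it induces belongs to $\mO_0$, see \cite{Pr}. We use Kantorovich duality in the following form, see \cite[Section 3]{BB} or \cite[Chapter 5]{Vi}.

\begin{prop}\label{dual}
There is a function $u$ on $M$ such that
\begin{equation}\label{sub}
u(y)-u(x)\leq c(x,y)\quad\text{for all }x,y,
\end{equation}
and such that a transport plan belongs to $\mO_0$ if and only if it is concentrated on the closed set
$$
\Gamma=\{(x,y):u(y)-u(x)=c(x,y)\}.
$$
\end{prop}

By the triangle inequality, the relation $\Gamma$ is transitive. Choose a base $(U_j)_{j\geq1}$ of the topology of $M$ with $(\mu_0+\mu_1)(\partial U_j)=0$, and set
$$
\sigma_j(x,y)=u(x)\,|\one_{U_j}(x)-\one_{U_j}(y)|.
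$$
This function is bounded, and its discontinuities are negligible for every transport plan. Hence $\pi\mapsto\int\sigma_j\,d\pi$ is continuous on $\mO_0$. Let $\mO_j$ be the set of its maximizers in $\mO_{j-1}$. These sets are compact, non-empty and decreasing, so they have a common element. Theorem \ref{main} follows from:

\begin{thm}\label{refined}
Every plan in $\bigcap_j\mO_j$ is induced by a Borel map.
\end{thm}

Secondary variational problems were used for the Monge problem in \cite{AP,AKP,BB,CD}, with other secondary costs.

\section{Calibrated curves and the crossing lemma}\label{curves}

In this section and the next one, $u$ may be any function satisfying \eqref{sub}. Let $L(x,v)=(1+\|v\|_x^2)/2$. Since $L(x,v)\geq\|v\|_x$, every Lipschitz curve satisfies
\begin{equation}\label{action}
u(\gamma(t'))-u(\gamma(t))\leq\int_t^{t'}L(\gamma,\dot\gamma)\qquad(t\leq t').
\end{equation}
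The curve is \emph{calibrated} if equality always holds. This means that it has unit speed and that $u(\gamma(t'))-u(\gamma(t))=t'-t$. Two points $x$ and $y$ are joined in this order by a calibrated curve if and only if $(x,y)\in\Gamma$. The set $\mC_\ell$ of calibrated curves defined on $[0,\ell]$ is compact for uniform convergence.

We work in a chart as in Definition \ref{class}, defined near the closed unit ball of $\R^n$, and so small that $a$ takes its values in a closed ball of $O$. There $L(x,v)=\mL(a(x),v)$, and $\mL$ has a locally Lipschitz differential, also at $v=0$ by homogeneity. Fix $C_0\geq1$ such that $u$ and the calibrated curves are $C_0$-Lipschitz, and the maps $v\mapsto\partial_vL(x,v)$ are $C_0$-bi-Lipschitz. Calibrated curves then satisfy
\begin{equation}\label{chord}
|\gamma(t)-\gamma(t')|\geq|t-t'|/C_0 .
\end{equation}
The letter $C$ denotes constants depending only on $n$, $p$ and the metric in the chart. We only consider calibrated curves that start in $\bar B(0,1/2)$, at times in $[0,\ell_0]$. No constant depends on $\ell_0$, and we take $\ell_0$ so small that all the curves and balls below lie in $B(0,1)$.

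Since $a$ is bounded, the Gagliardo--Nirenberg inequality gives $Da\in L^{2p}$. We define a finite measure on $B(0,1)$, and its averages, by
$$
\nu=\big(|D^2a|^p+|Da|^{2p}\big)\,dx,\qquad
m_r(x)=\big(r^{-n}\nu(B(x,r))\big)^{1/p}.
$$
The number $m_r(x)$ plays the role of a curvature bound at scale $r$. The following lemma is a case of the classical trace inequalities, see \cite{AH}.

\begin{lem}\label{trace}
For each ball $B=B(x,r)$, there is an affine map $P$ such that $|DP|^2\leq Cm_r(x)$ and
$$
\int_J|a-P|(\xi(t))\,dt\leq Cr^3m_r(x)
$$
for every curve $\xi:J\to B$ satisfying $|\xi(t)-\xi(t')|\geq|t-t'|/(2C_0)$.
\end{lem}

\begin{proof}
Let $P$ be the first order Taylor polynomial of $a$, averaged against a standard bump function on $B$. Then $DP$ is an average of $Da$, which gives the first inequality. For the second one we may assume that $a$ is smooth, because its mollifications converge both uniformly and in $W^{2,p}$. Sobolev's integral representation \cite[Chapter 4]{BS} gives
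$$
|a-P|(z)\leq C\int_B|z-w|^{2-n}|D^2a(w)|\,dw\qquad(z\in B).
$$
Let $\lambda_\rho(w)$ be the time spent by $\xi$ in $B(w,\rho)$. We have $\lambda_\rho\leq C\rho$ and $\int\lambda_\rho\,dw\leq C\rho^nr$. With $p'$ the conjugate exponent, it follows that $\|\lambda_\rho\|_{p'}\leq C\rho^{1/p}(\rho^nr)^{1-1/p}$. Summing over $\rho=2^{1-i}r$, $i\geq0$, we get
$$
\int_J|a-P|(\xi)\,dt\leq C\nu(B)^{1/p}\sum_\rho\rho^{2-n}\|\lambda_\rho\|_{p'}
\leq C\nu(B)^{1/p}\,r^{1-1/p}\sum_\rho\rho^{2-(n-1)/p}.
$$
The series converges because $p>(n-1)/2$, and the result is $C\nu(B)^{1/p}r^{3-n/p}$.
\end{proof}

Mather's crossing lemma \cite{Ma}, see also \cite[Chapter 8]{Vi}, implies that two calibrated curves of a smooth Lagrangian which are close at an interior time are close at all times. Here is the version we need. Its hypothesis concerns only one of the two curves.

\begin{prop}\label{crossing}
There is a constant $C_1\geq1$ with the following property. Let $\gamma$ and $\gamma'$ be calibrated on a compact interval $I$ of length $s>0$, and let $h=\gamma'-\gamma$. Let $0<\theta\leq1/2$ and $R\geq0$, and assume that
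\begin{equation}\label{small}
s\int_Im_r(\gamma(t))\,dt\leq(\theta/C_1)^2\qquad\text{whenever }R<r\leq C_1s.
\end{equation}
If $t_0\in I$ is at distance at least $\theta s$ from both ends of $I$, then
$$
\max_I|h|\leq C_1\Big(\frac{|h(t_0)|}{\theta}+R\Big).
$$
\end{prop}

\begin{proof}
We write $I=[0,s]$. The constants $C$ in this proof do not depend on $C_1$, which is chosen last. Set $\kappa=1/(8C_0^3)$ and
$$
N=\frac{|h(t_0)|}{\theta}+\Big(s\int_I|\dot h|^2\Big)^{1/2}.
$$
Then $\max|h|\leq N\leq|h(t_0)|/\theta+2C_0s$. The conclusion is therefore clear if $|h(t_0)|\geq\kappa\theta s$, and also if $N\leq R$. So we assume that
$$
|h(t_0)|<\kappa\theta s,\qquad R<N\leq Cs.
$$

\emph{Two variations.} Let
$$
\varpi=\partial_vL(\gamma,\dot\gamma')-\partial_vL(\gamma,\dot\gamma),
$$
where both terms are taken at the point $\gamma(t)$, and let $\bar\varpi$ be the mean of $\varpi$ on $I$. We have $|\dot h|/C_0\leq|\varpi|\leq C_0|\dot h|\leq2C_0^2$. We define Lipschitz functions $\zeta$ and $k$, vanishing at $0$, in two ways:
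\begin{itemize}
\item[(i)] $\dot\zeta=\kappa(\varpi-\bar\varpi)$, and $k=\zeta$.
\item[(ii)] $\zeta$ is affine on each side of $t_0$, with $\zeta(t_0)=\kappa\theta s\bar\varpi$ and $\zeta(s)=h(t_0)$, and $k=\zeta+(h-h(t_0))\one_{[t_0,s]}$.
\end{itemize}
We have $k(s)=0$ in the first case and $k(s)=h(s)$ in the second. So the curves $\gamma+k$ and $\gamma+h-k$ have the same initial points as $\gamma$ and $\gamma'$, and the same final points up to order. If $\mathcal A$ denotes the action of $L$ on $I$, then \eqref{action} gives
\begin{equation}\label{compare}
\mathcal A(\gamma+k)+\mathcal A(\gamma+h-k)-\mathcal A(\gamma)-\mathcal A(\gamma+h)\geq0 .
\end{equation}
In both cases $|\dot\zeta|\leq1/(2C_0)$ and $s\int|\dot\zeta|^2\leq CN^2$. Hence each $q\in\{0,h,k,h-k\}$ satisfies
$$
|q|\leq CN,\qquad|\dot q|\leq C,\qquad s\int_I|\dot q|^2\leq CN^2 .
$$
On each side of $t_0$, the curve $\gamma+q$ differs from $\gamma$ or from $\gamma'$ by a $1/(2C_0)$-Lipschitz function. By \eqref{chord}, Lemma \ref{trace} applies to it there.

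\emph{Freezing the coefficients.} Divide $I$ into intervals $J$ with lengths between $N/C$ and $N$, and pick $t_J\in J$. Let $r=CN$, with $C\geq1$ so large that the four curves $\gamma+q$ remain in $B(\gamma(t_J),r/2)$ during $J$. This ball is contained in $B(\gamma(t),r)$ for all $t\in J$, and \eqref{small} holds for this $r$ if $C_1$ is large. Let $P_J$ be the affine map that Lemma \ref{trace} associates with the ball, and set $b(t)=DP_J$ for $t\in J$. Write
$$
\Delta_q=a(\gamma+q)-a(\gamma)=bq+e_q .
$$
On $J$ we have $e_q=(a-P_J)(\gamma+q)-(a-P_J)(\gamma)$. Summing the estimates of Lemma \ref{trace} over $J$, we obtain
$$
\int_I\big(|e_q|+|bq|^2\big)\leq CN^2\int_Im_r(\gamma)\leq C\Big(\frac{\theta}{C_1}\Big)^2\frac{N^2}{s}.
$$
Since $\Delta_q$ is bounded, $|\Delta_q|^2\leq C(|e_q|+|bq|^2)$, so $\int|\Delta_q|^2$ obeys the same bound. Now
$$
L(\gamma+q,\dot\gamma+\dot q)=L(\gamma,\dot\gamma+\dot q)+\partial_a\mL(a(\gamma),\dot\gamma)\,bq
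+O\big(|e_q|+|\Delta_q|^2+|\Delta_q||\dot q|\big).
$$
By the Cauchy--Schwarz inequality, the integral of the last term is at most $CE$, where
$$
E=\frac{\theta N^2}{C_1s}.
$$
The terms linear in $q$ cancel in \eqref{compare}, and we are left with
\begin{equation}\label{frozen}
\int_I\big[L(\gamma,\dot\gamma+\dot k)+L(\gamma,\dot\gamma'-\dot k)-L(\gamma,\dot\gamma)-L(\gamma,\dot\gamma')\big]\geq-CE .
\end{equation}

\emph{Conclusion.} The integrand of \eqref{frozen} is at most $-\varpi\cdot\dot\zeta+C_0|\dot\zeta|^2$ where $\dot k=\dot\zeta$, and at most $\varpi\cdot\dot\zeta+C_0|\dot\zeta|^2$ where $\dot k=\dot\zeta+\dot h$. As $C_0\kappa\leq1/2$, variation (i) gives
\begin{equation}\label{osc}
\int_I|\varpi-\bar\varpi|^2\leq CE .
\end{equation}
For variation (ii), we replace $\varpi$ by $\bar\varpi$ with the help of \eqref{osc}, and find
$$
\bar\varpi\cdot\big(2\zeta(t_0)-h(t_0)\big)\leq2C_0\int_I|\dot\zeta|^2+CE
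\leq6C_0\kappa^2\theta s|\bar\varpi|^2+\frac{4C_0|h(t_0)|^2}{\theta s}+CE .
$$
The left side is $2\kappa\theta s|\bar\varpi|^2-\bar\varpi\cdot h(t_0)$, and $6C_0\kappa\leq1$. Hence
$$
\theta s|\bar\varpi|^2\leq C\frac{|h(t_0)|^2}{\theta s}+CE .
$$
Together with \eqref{osc} and $|\dot h|\leq C_0|\varpi|$, this yields
$$
N^2\leq C\frac{|h(t_0)|^2}{\theta^2}+C\frac{sE}{\theta}=C\frac{|h(t_0)|^2}{\theta^2}+\frac{C}{C_1}N^2 .
$$
For $C_1$ large, the last term is absorbed by the left side.
\end{proof}

\section{A Fubini theorem}\label{fubini}

We write $\mathrm{ev}_t(\gamma)=\gamma(t)$. This section is devoted to the following result.

\begin{prop}\label{nondeg}
Let $\ell>0$, and let $\eta$ be a non-zero Borel measure on $\mC_\ell$ such that $(\mathrm{ev}_0)_\sharp\eta$ has a bounded density. There is a Borel set $G\subset\mC_\ell$ with $\eta(G)>0$ such that the measures $(\mathrm{ev}_t)_\sharp(\eta|_G)$ have uniformly bounded densities for small $t$. Moreover, for every Borel set $A\subset M$,
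\begin{equation}\label{return}
\lim_{t\to0}\eta\{\gamma\in G:\gamma(t)\in A\}=\eta\{\gamma\in G:\gamma(0)\in A\}.
\end{equation}
\end{prop}

It contains the analogue of the Fubini theorem of \cite[Section 4]{BB}.

\begin{cor}\label{cutlocus}
Let $A$ be a Borel set, each point of which starts a non-constant calibrated curve. If every calibrated curve spends zero time in $A$, then $\vol(A)=0$. In particular, if $S\subset M$ is closed and non-empty, almost every point outside $S$ is interior to a shortest path to $S$.
\end{cor}

\begin{proof}
If $\vol(A)>0$, then $A\cap\mathrm{ev}_0(\mC_\ell)$ has positive volume for some $\ell$. Lift this volume to a measure $\eta$ on $\mC_\ell$ by a Borel selection. Integrating \eqref{return} in $t$, we find curves that spend a positive time in $A$. For the last claim, take $u=-c(\cdot,S)$, and let $A$ be the set of points outside $S$ that are interior to no calibrated curve.
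\end{proof}

To prove Proposition \ref{nondeg}, we may restrict $\eta$ to the compact set $\mC\subset\mC_\ell$ of curves that start in the ball $\bar B(0,1/2)$ of one of the charts of section \ref{curves}. We take $\ell_0\leq\ell$. Since $2p>n-1$, we can fix $\delta\in(0,1)$ such that
$$
\beta:=\frac{2p-\delta}{n-1}>1,
$$
and then $\theta\in(0,1/4]$ such that $C_1(2\theta)^\beta/\theta\leq1/2$. From now on, constants may depend on $C_1$, $\delta$ and $\theta$.

The curves will be observed up to a time $\tau\in(0,\ell_0]$. They may focus at that time, so we use shorter and thinner tubes as $\tau$ is approached. We will then average over $\tau$.

\begin{defn}
A non-trivial compact interval $I\subset[0,\tau)$ is \emph{admissible} if $\theta|I|\leq w_I$, where $w_I=\tau-\max I$. A \emph{bad tube} of $\gamma\in\mC$ is a set
$$
T=\bigcup_{t\in I}B(\gamma(t),r),
$$
given with an admissible interval $I$ and a radius $0<r\leq C_1|I|$ such that
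$$
|I|\int_Im_r(\gamma(t))\,dt>(\theta/C_1)^2.
$$
Its \emph{size} is $r(\tau/w_I)^\beta$. We denote by $R_\tau(\gamma)$ the supremum of the sizes of the bad tubes of $\gamma$, with $R_\tau(\gamma)=0$ if there is none.
\end{defn}

\begin{lem}\label{backward}
There is a constant $K$ such that, for all $\gamma,\gamma'\in\mC$ and $t\in[0,\tau)$,
$$
|\gamma'(0)-\gamma(0)|\leq K\Big(\Big(\frac{\tau}{\tau-t}\Big)^\beta|\gamma'(t)-\gamma(t)|+R_\tau(\gamma)\Big).
$$
\end{lem}

\begin{proof}
Set $h=\gamma'-\gamma$, $R=R_\tau(\gamma)$ and $y(t)=(\tau/(\tau-t))^\beta|h(t)|$. On each admissible interval $I$, Proposition \ref{crossing} applies with $R(w_I/\tau)^\beta$ in place of $R$. Let $t>0$ and $w=\tau-t$.

If $w<2\theta\tau$, set $t^-=\tau-w/(2\theta)>0$ and $I=[t^-,t+w/2]$. This interval is admissible, and $t$ is at distance at least $\theta|I|$ from its ends. Therefore
$$
y(t^-)\leq C_1(2\theta)^\beta\big(y(t)/\theta+R\big)\leq\max(y(t),R).
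$$
Replacing $t$ by $t^-$ finitely many times, we reach the case $w\geq2\theta\tau$ without increasing $\max(y,R)$. In that case $I=[0,t+\min(t,w)/2]$ is admissible, and $t$ is again at distance at least $\theta|I|$ from its ends. So $|h(0)|\leq C_1(y(t)/\theta+R)$, and $K=2C_1/\theta$ is suitable.
\end{proof}

Let $G_i$ be the closed set of curves $\gamma\in\mC$ such that
\begin{equation}\label{colip}
|\gamma'(0)-\gamma(0)|\leq2^\beta K|\gamma'(t)-\gamma(t)|\qquad\text{for all }\gamma'\in\mC,\ t\in[0,\ell_0/i].
\end{equation}
We call a curve of $\mC$ \emph{singular} if it belongs to no $G_i$. By Lemma \ref{backward}, a singular curve has $R_\tau(\gamma)>0$ for every $\tau$.

The next lemma is the central step. Maximal functions along trajectories, and coverings by cylinders that follow a flow, are familiar for flows of bounded compression, see \cite{CrD,Ya}. No bound on the compression is available here. The tubes will be disjoint because each one is nearly the largest bad tube of its curve.

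\begin{lem}\label{covering}
For each $u_0\in\R$, the initial points of the singular curves that start on $\{u=u_0\}$ form a set $X$ with $\mH^{n-1}(X)=0$.
\end{lem}

\begin{proof}
Consider the measures
$$
\nu_\tau=\tau^{2p-\delta}\,|u-u_0-\tau|^{\delta-1}\,\nu,
$$
and denote by $\|\nu_\tau\|$ their masses. Since $\delta>0$, we have
$$
\frac1{\tau_0}\int_0^{\tau_0}\|\nu_\tau\|\,d\tau\leq C\tau_0^{2p-1}\|\nu\|.
$$
So we can fix $\tau$ for which $\|\nu_\tau\|$ is as small as we wish.

Let $T$ be a bad tube of a curve $\gamma$ with $u(\gamma(0))=u_0$. Let $I$, $r$ and $R$ be its interval, radius and size. By \eqref{chord}, a given point belongs to $B(\gamma(t),r)$ during a time at most $Cr$. H\"older's inequality thus gives
$$
(\theta/C_1)^{2p}\leq|I|^{2p-1}\int_Im_r(\gamma)^p\,dt\leq Cw_I^{2p-1}r^{1-n}\nu(T).
$$
Since $u(\gamma(t))=u_0+t$, we have $|u-u_0-\tau|\leq w_I+|I|+C_0r\leq Cw_I$ on $T$. Using $\beta(n-1)=2p-\delta$ and $\delta<1$, we conclude that
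\begin{equation}\label{charge}
R^{n-1}=r^{n-1}(\tau/w_I)^{2p-\delta}\leq C\tau^{2p-\delta}w_I^{\delta-1}\nu(T)\leq C\nu_\tau(T).
\end{equation}
In particular the sizes are bounded. For each $x\in X$, choose a singular curve $\gamma_x$ starting at $x$, and a bad tube $T_x$ of $\gamma_x$ of size $R_x\geq R_\tau(\gamma_x)/2$.

Suppose that $T_x$ meets $T_{x'}$, and name the points so that the radius $r$ of $T_x$ is at least that of $T_{x'}$. Then $|\gamma_x(t)-\gamma_{x'}(t')|\leq2r$ for some $t$ in the interval $I$ of $T_x$ and some $t'$. Comparing the values of $u$ at these two points gives $|t-t'|\leq2C_0r$, hence $|\gamma_x(t)-\gamma_{x'}(t)|\leq Cr$. As $\tau-t\geq w_I$, Lemma \ref{backward} yields $|x-x'|\leq CR_x$. So there is a constant $C_2$ such that $T_x$ and $T_{x'}$ are disjoint whenever the balls $B(x,C_2R_x)$ and $B(x',C_2R_{x'})$ are disjoint.

By Vitali's lemma, there are countably many points $x_i$ such that the balls $B(x_i,C_2R_{x_i})$ are disjoint and the balls $B(x_i,5C_2R_{x_i})$ cover $X$. By \eqref{charge},
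$$
\sum_iR_{x_i}^{n-1}\leq C\sum_i\nu_\tau(T_{x_i})\leq C\|\nu_\tau\|,
$$
and the right side is arbitrarily small.
\end{proof}

\begin{proof}[Proof of Proposition \ref{nondeg}]
Take a compact set of singular curves, and let $Y$ be the compact set of their initial points. The coarea formula and Lemma \ref{covering} give
$$
\int_Y|\nabla u|\,dx=\int_\R\mH^{n-1}(Y\cap\{u=u_0\})\,du_0=0 .
$$
Each point of $Y$ starts a calibrated curve, so $|\nabla u|\geq1/C_0$ almost everywhere on $Y$. Hence $Y$ is negligible, and our compact set of curves is $\eta$-negligible. By inner regularity, $\eta$-almost no curve is singular. So $\eta(G_i)>0$ for some $i$, and we take $G=G_i$.

Let $t\leq\ell_0/i$. By \eqref{colip}, the curves of $G$ that are in a given ball of radius $\rho$ at time $t$ start in a set of diameter at most $2^{\beta+1}K\rho$. Their measure is thus at most a fixed multiple of $\rho^n$, which bounds the density of $(\mathrm{ev}_t)_\sharp(\eta|_G)$. These measures converge weakly to $(\mathrm{ev}_0)_\sharp(\eta|_G)$ as $t\to0$. Being bounded, their densities converge weakly-$*$ in $L^\infty$, which gives \eqref{return}.
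\end{proof}

\section{The selected transport plan}\label{selected}

We now prove Theorem \ref{refined}. As in \cite{CD}, we look for a source point lying on the path of another one, and we exchange their destinations.

Let $\pi\in\bigcap_j\mO_j$, and let $(\pi_x)$ be its disintegration with respect to $\mu_0$. We show by induction on $j$ that $\pi_x(U_j)\in\{0,1\}$ for $\mu_0$-almost every $x$. Assume that this holds for all $i<j$ but not for $j$. Then there are $\epsilon>0$ and a Borel set $A$, with $\mu_0(A)>0$, on which:
\begin{itemize}
\item the density of $\mu_0$ is between $\epsilon$ and $1/\epsilon$;
\item the functions $\one_{U_i}$, $i\leq j$, are constant;
\item the functions $x\mapsto\pi_x(U_i)$, $i<j$, are constant and equal to $0$ or $1$;
\item $\epsilon\leq\pi_x(U_j)\leq1-\epsilon$.
\end{itemize}
One of the sets $U_j$ and $M\setminus U_j$ contains $A$. We call it $Y'$, and we call the other one $Y$.

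Since $A$ and $Y$ are disjoint and $\pi(A\times Y)>0$, there is $\ell>0$ such that
$$
D=\{(x,y)\in\Gamma\cap(A\times Y):c(x,y)\geq\ell\}
$$
has positive measure. For each $(x,y)\in\Gamma$ with $c(x,y)\geq\ell$, there is a curve $\gamma_{x,y}\in\mC_\ell$ with $\gamma_{x,y}(0)=x$ and $(\gamma_{x,y}(\ell),y)\in\Gamma$. These conditions define a compact relation, so $\gamma_{x,y}$ can be chosen to be a Borel function of $(x,y)$.

Apply Proposition \ref{nondeg} to the image of $\pi|_D$ in $\mC_\ell$. We obtain a time $t\in(0,\ell)$ and a Borel set $D'\subset D$, with $\pi(D')>0$, such that $x':=\gamma_{x,y}(t)$ belongs to $A$ for all $(x,y)\in D'$, and such that the image of $\pi|_{D'}$ by $x'$ has a bounded density. For $\lambda\in(0,1]$ small enough, the image of $\lambda\pi|_{D'}$ by $x'$ is at most $\epsilon\mu_0|_A$.

We define a non-zero measure $\rho$ on quadruples $(x,y,x',y')$ as follows. The pair $(x,y)$ is distributed according to $\lambda\pi|_{D'}$, the point $x'$ is $\gamma_{x,y}(t)$, and $y'$ has the conditional law $\pi_{x'}|_{Y'}/\pi_{x'}(Y')$. Denoting marginals by indices, we have
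$$
\rho_{xy}\leq\pi|_{A\times Y},\qquad\rho_{x'y'}\leq\pi|_{A\times Y'}.
$$
These two measures live on disjoint sets, so
$$
\tilde\pi=\pi-\rho_{xy}-\rho_{x'y'}+\rho_{x'y}+\rho_{xy'}
$$
is a transport plan. Almost surely, the pairs $(x,x')$, $(x',y)$ and $(x',y')$ belong to $\Gamma$, and so does $(x,y')$ by transitivity. Hence $\tilde\pi\in\mO_0$.

For $i<j$, we have almost surely $\one_{U_i}(x)=\one_{U_i}(x')$ and $\one_{U_i}(y)=\one_{U_i}(y')$. Thus $\int\sigma_i\,d\tilde\pi=\int\sigma_i\,d\pi$, and $\tilde\pi\in\mO_{j-1}$. On the other hand,
$$
\int\sigma_j\,d\tilde\pi-\int\sigma_j\,d\pi=\int\big(u(x')-u(x)\big)\,d\rho=t\lambda\pi(D')>0,
$$
which contradicts $\pi\in\mO_j$. The induction is complete.

For almost every $x$, the measure $\pi_x$ gives mass $0$ or $1$ to each element of a base of the topology. It is therefore a Dirac mass $\delta_{F(x)}$, and $F$ is Borel after modification on a null set. This proves Theorems \ref{refined} and \ref{main}. \qed

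\section{Metrics without optimal maps}\label{counter}

The metrics of this section are obtained by making travel slightly cheaper along a network of thin wires. This costs almost nothing in $W^{2,p}$ when curves have zero capacity. Precisely, let $\varphi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and set
$$
\psi_j(y)=\varphi(-j^{-1}\log|y|),\qquad y\in\R^{n-1}.
$$
This function is smooth, equals $1$ near the origin, and vanishes for $|y|\geq e^{-j}$. Its derivatives are supported in $\{e^{-2j}\leq|y|\leq e^{-j}\}$, where $|D^2\psi_j|+|D\psi_j|^2\leq C/(j|y|^2)$. Hence, for $n\geq4$,
\begin{equation}\label{capacity}
\int\big(|D^2\psi_j|+|D\psi_j|^2\big)^{(n-1)/2}dy\leq Cj^{1-(n-1)/2}\longrightarrow0 .
\end{equation}

\subsection{Proof of Theorem \ref{generic}}

The first assertion is a counterpart, for measure instead of category, of Zamfirescu's theorem on the endpoints of generic convex surfaces \cite{Za}. For a metric $g$ with distance $d$, consider the compact set
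$$
Z_\ell(g)=\{z:\ d(x,z)=d(z,y)=\ell\text{ and }d(x,y)=2\ell\text{ for some }x,y\}.
$$
If $g_j\to g$ uniformly, the distances converge uniformly, so $Z_\ell(g_j)$ is eventually contained in any given neighbourhood of $Z_\ell(g)$. The set of metrics with $\vol(Z_\ell(g))<\epsilon$ is therefore open. By Baire's theorem, the first assertion follows if this set is dense for all $\ell,\epsilon>0$.

Smooth metrics are dense, so let $g$ be smooth. Let $\eta\in(0,1/2)$, and choose $\rho>0$ such that $4\rho/\eta$ is smaller than $\ell$ and than the injectivity radius of $g$. Take a finite $\rho$-dense subset of $M$, and join each pair of its points by a minimizing geodesic. Let $W$ be the union of slightly longer embedded geodesic arcs.

In tubular coordinates around each arc, multiply $\psi_j$ by a fixed cut-off function of the longitudinal variable, equal to $1$ on the original geodesic. Call the resulting functions $\psi_j^i$, and set
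$$
w_j=1-\prod_i(1-\psi_j^i),\qquad g_j=(1-\eta w_j)^2g .
$$
The supports of $w_j$ shrink into $W$. By \eqref{capacity}, $g_j\to g$ in $W^{2,p}$, while $\|g_j-g\|_{C^0}\leq C\eta$ with $C$ depending only on $g$. As $\eta$ is arbitrary, it is enough to show that $\vol(Z_\ell(g_j))\to0$.

Using the network, we see that $d_j(x,y)\leq(1-\eta)d(x,y)+4\rho$. On the other hand, a curve from $x$ to $y$ whose part outside $\supp w_j$ has length $l$ has $g_j$-length at least $(1-\eta)d(x,y)+\eta l$. So $l\leq4\rho/\eta<\ell$ for each minimizing geodesic of $g_j$. It follows that a point of $Z_\ell(g_j)$ lies either in $\supp w_j$, or on a geodesic of $g$ of length at most $4\rho/\eta$ with both ends in $\supp w_j$.

Thus $Z_\ell(g_j)$ is eventually contained in any neighbourhood of the compact set $Z$ formed by the geodesics of $g$, possibly constant, of length at most $4\rho/\eta$ with both ends in $W$. A point of $Z$ is described by three real parameters, two for the ends and one along the geodesic. So $Z$ is a finite union of Lipschitz images of subsets of $\R^3$, and $\vol(Z)=0$ because $n\geq4$. This proves the first assertion.

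Now let $g$ satisfy it, and let $F$ be an optimal map between two measures $\mu_0$ and $\mu_1$ equivalent to $\vol$. Proposition \ref{dual} and the remarks before it hold for every continuous metric. Since $F_\sharp\mu_0$ is absolutely continuous, for almost every $x$ the pairs $(x,F(x))$ and $(F(x),F(F(x)))$ are in $\Gamma$, and $F(x)$ is interior to no minimizing geodesic. Then
$$
d(x,F(F(x)))=d(x,F(x))+d(F(x),F(F(x))),
$$
so one of the two terms on the right vanishes. In both cases $F(x)$ is a fixed point of $F$. Hence the fixed points have full measure for $\mu_1$, thus also for $\mu_0$, and $\mu_1=\mu_0$. \qed

\subsection{Proof of Theorem \ref{holder}}

We use the Fr\'echet space obtained by completing the smooth symmetric tensors for the norms $C^{1,\alpha}$, $\alpha<1$, together with the norm $W^{2,(n-1)/2}$ if $n\geq4$. Set
$$
Z'_\ell(g)=\{z:\ d(z,x)=\ell\text{ and }d(o,x)=d(o,z)+\ell\text{ for some }x\}.
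$$
As above, the set of metrics with $\vol(Z'_\ell(g))<\epsilon$ is open. Let us show that its closure contains every smooth metric $g$.

Let $t=d(o,\cdot)$, and use polar coordinates $(t,y)$, where $y\in S^{n-1}$ and $0<t<\cut(y)$. Choose $t_0>0$ so small that the compact sets
$$
A_i=\{t_0/i\leq t\leq\cut(y)-t_0/i\},\qquad i=1,2,3,
$$
satisfy $\vol(M\setminus A_1)<\epsilon/2$. Let $\chi_0(t)$ be a smooth cut-off function, equal to $0$ near $t=0$ and to $1$ for $t\geq t_0/3$. Let $\chi_1$ be a smooth cut-off function on $M$, equal to $1$ on $\{t\leq\cut(y)-t_0/3\}$ and to $0$ near the cut locus. In the rest of the proof, $C$ depends only on these data.

We will choose, in this order, a small $\kappa>0$, a large $\Lambda$, a large $j$ and a small $r>0$. Let $Y$ be a maximal $r$-separated subset of $S^{n-1}$, and let $D(y)=\dist(y,Y)\leq r$. Set $\eta=\Lambda^2r^2$ and
$$
w(y)=\sum_{y'\in Y}\psi_j\big(\exp_{y'}^{-1}(y)/r\big),\qquad g'=(1-\eta\chi_0\chi_1w)^2g .
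$$
The terms of the sum have disjoint supports, and $w=0$ where $D\geq e^{-j}r$. As $r\to0$, we have $\|g'-g\|_{C^i}=O(r^{2-i})$ for $i\leq2$, so $g'\to g$ in each $C^{1,\alpha}$. Since $Y$ has at most $Cr^{1-n}$ points, the upper limit of $\|g'-g\|_{W^{2,p}}$ is at most $C\Lambda^2\|D^2\psi_j\|_p$. For $n\geq4$ and $p=(n-1)/2$, this is small when $j$ is large.

Consider the excess
$$
e=d'(o,\cdot)-\int_0^t(1-\eta\chi_0).
$$
Along a minimizing geodesic of $g'$ issued from $o$ and parametrized by its $g$-length, we have
$$
\dot e=\eta\chi_0(1-\chi_1w)+(1-\eta\chi_0)(1-\dot t)\geq0 .
$$
In $A_2\cap\{w=0\}$, the inequality $1-\dot t\geq(1-\dot t^2)/2\geq|\dot y|^2/C$ gives
\begin{equation}\label{rate}
\dot e\geq\eta+|\dot y|^2/C\geq\Lambda r|\dot y|/C .
\end{equation}
A point $(t,y)$ of $A_2$ can be reached by following the radial geodesic of the nearest point of $Y$ up to the radius $t-s$, where $s=D(y)/(\Lambda r)\leq1/\Lambda$, and then moving uniformly in both coordinates. This last piece stays in $A_3$ when $\Lambda$ is large and $r$ is small. Its contribution to the excess is at most $\eta s+CD(y)^2/s$, so
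\begin{equation}\label{upper}
0\leq e\leq C\Lambda rD\leq C\Lambda r^2\qquad\text{on }A_2 .
\end{equation}

Let $\ell'=\min(\ell,\dist(A_1,M\setminus A_2))$, and suppose that a point $z\in A_1\cap Z'_\ell(g')$ satisfies $D\geq\kappa r$. A minimizing geodesic from $o$ through $z$ contains two arcs of $g$-length $\ell'$ in $A_2$, one just before $z$ and one just after. For $\Lambda$ large, each of them meets $\{D\leq e^{-j}r\}$. Otherwise $e$ would increase along it by $\Lambda^2r^2\ell'$, against \eqref{upper}. By \eqref{rate}, the first arc gives $e(z)\geq\Lambda r^2(\kappa-e^{-j})/C$. By \eqref{upper} and the monotonicity of $e$, the second arc gives $e(z)\leq C\Lambda r^2e^{-j}$. These bounds are incompatible for $j$ large. Hence
$$
\vol(Z'_\ell(g'))\leq\epsilon/2+\vol(A_1\cap\{D<\kappa r\})\leq\epsilon/2+C\kappa^{n-1}<\epsilon .
$$

Baire's theorem now provides a metric for which $Z'=\bigcup_iZ'_{1/i}$ is negligible. Let $\mu_0=\vol$ and $\mu_1=(\vol+\delta_o)/2$. Consider the plan which leaves half of the mass of each point in place and sends the other half to $o$. It realizes equality in $d(x,y)\geq d(o,x)-d(o,y)$, so every optimal plan does. An optimal map $F$ would therefore satisfy $F(x)=x$ or $F(x)\in Z'$ almost everywhere. Since $\mu_1(Z'\setminus\{o\})=0$, this means that $F(x)\in\{x,o\}$ almost everywhere. The density of $F_\sharp\mu_0$ outside $o$ would then take only the values $0$ and $1$, whereas that of $\mu_1$ is $1/2$. \qed

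\end{document}
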